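\documentclass[11pt]{article}
\usepackage[hscale=0.7,vscale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\U}{\mathcal{U}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PC}{\mathrm{PC}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Limits of Online Local Learning with Ordered Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An efficient learner can predict games nearly as well as the best ranking of $n$ teams after polylogarithmically many games per team. Christiano \cite{christiano} proposed online local learning as a route to robust versions of this fact, with skill levels, several attributes per team, or interactions among more than two items. Local learning with many arbitrary labels has since been shown to be hard. In these applications, however, the labels are \emph{ordered} and the payoffs respect the order. We determine how much this helps.

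Formally, each item has $s$ attributes with $q$ levels, and each payoff is a monotone function of the attributes of $r$ items. Assuming that planted cliques in $r$-uniform hypergraphs are hard to detect, we show that every efficient learner has regret at least $n^{-o(1)}\sqrt{DT}$, where
\[D=\min\{n^{r/2}q^{rs/2-1},\ n^{r-1}q^{s-1},\ n^r\}.\]
A semidefinite programming algorithm matches this bound whenever $r$ is even or $q^s\ge n$. An unbounded learner achieves $D=O(n\log q)$. For a single attribute with $n$ levels the answer is $D=n^{r-1}$, even for linear threshold payoffs. As a consequence, efficient agnostic learning of halfspaces with polynomially bounded integer weights, over $r$-sparse vectors and to accuracy $\gamma$, takes $n^{r-1\pm o(1)}/\gamma^2$ samples for polynomially small $\gamma$. Lower bounds from random constraint satisfaction stop at $n^{r/2}$.
\end{abstract}

\section{Introduction}

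Many prediction tasks involve hidden quantities that are ordered, so that having more of one pushes an outcome in a definite direction. For instance, we may wish to:
\begin{itemize}
\item rate teams on several attributes, and predict games played under changing conditions,
\item rate players by a single number, and predict matches between line-ups in which some roles matter more than others,
\item assign weights to many features, and classify examples in which only a few features are present.
\end{itemize}
Each is a local prediction problem in the sense of Christiano \cite{christiano}, who obtained the optimal regret $O(\sqrt{nT})$ for pairwise interactions and constantly many labels. He left open both large label sets and larger interactions. His main example of the former was online gambling, in which the labels are ranks, together with its extensions to skill levels and varying conditions.

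Two facts are known about large label sets, and they point in opposite directions. With arbitrary payoffs and about $n$ labels, an efficient learner can do essentially no better than treating the $n^2$ pairs separately, assuming the hardness of planted clique \cite{aclr}. Gambling also has $n$ labels, yet it admits regret $O(\sqrt{nT\log^3 n})$ \cite{hks}. One might hope that order always removes the obstruction. We show that it does so for pairs of items with one attribute, and that in every other case the cost grows polynomially with the number of levels. We find the exact exponents whenever there are at least as many labels as items.

\subsection{Monotone Prediction Problems}

\subsubsection{Local prediction}

Let $\U$ be a set of $n$ items and $\Lab$ a set of $k$ labels. Fix a constant $r\ge2$. In round $t=1,\dots,T$ of an \emph{$r$-local prediction problem}:
\begin{enumerate}
\item Nature names a tuple $e_t\in\U^r$.
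\item The learner chooses a distribution $p_t$ on $\Lab^r$.
\item Nature reveals $c_t:\Lab^r\to[-1,1]$, and the learner earns $\E_{a\sim p_t}c_t(a)$.
\end{enumerate}
The benchmark is $\OPT=\max_{\ell:\U\to\Lab}\sum_t c_t(\ell(e_t))$, with $\ell$ applied to each item of the tuple. The \emph{regret} of a strategy is the maximum, over sequences of rounds, of $\OPT$ minus the expected total payoff. A strategy may be randomized. It is \emph{efficient} if it runs in time $\mathrm{poly}(n,k,T)$.

When the regret is $\sqrt{DT}$, the learner needs about $D/\gamma^2$ rounds to come within $\gamma$ of the benchmark per round. Exponential weights over all labelings gives $D=O(n\log k)$ but is not efficient. A separate learner for each tuple is efficient and gives $D=O(n^r\log k)$.

\subsubsection{Ordered labels}

Fix a constant $s\ge1$ and take $\Lab=\{0,\dots,q-1\}^s$, so that $k=q^s$. We assume $2\le q\le n^{O(1)}$, and that all parameters are efficiently computable from $n$. Implicit constants may depend on $r$ and $s$.

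A payoff is now a function of $rs$ coordinates. It is \emph{monotone} if in each coordinate it is either everywhere nondecreasing or everywhere nonincreasing. The directions may vary between coordinates and between rounds. The basic examples are the \emph{threshold payoffs} $a\mapsto\pm\sign(\ip{w,a}-\theta)$. Define
\[D=\min\left\{\frac{(nk)^{r/2}}{q},\ \ \frac{n^{r-1}k}{q},\ \ n^r\right\}.\]
The first term is the smallest when $k\le n$, the second when $n\le k\le nq$, and the third when $k\ge nq$.

Our main result uses the planted clique conjecture for $r$-uniform hypergraphs, which we denote $\PC_r$ and state in Section~\ref{assumption}.

\begin{theorem}\label{lower}
Assume $\PC_r$. Fix $\epsilon>0$ and an integer $C\ge6r+6$, and let $T=n^C$. For all large $n$, every efficient strategy has regret at least
\[n^{-\epsilon}\sqrt{DT}\]
on monotone payoffs. If $k\le n$ or $s=1$, this holds already for threshold payoffs.
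\end{theorem}

The hard sequences are i.i.d., and they remain hard if the learner is shown each payoff, up to its sign, before predicting. The next theorem is unconditional and shows that the exponents are correct.

\begin{theorem}\label{upper}
If $r$ is even or $k\ge n$, there is an efficient strategy with regret $O(\sqrt{DT\log^3q})$ on monotone payoffs. In the remaining case the same holds with $D\sqrt{n/k}$ in place of $D$.
\end{theorem}

\subsection{Examples}

In the following examples, optimality refers to efficient strategies, assumes $\PC_r$, and ignores factors $n^{o(1)}$.

\subsubsection{Gambling under varying conditions}

Take $r=2$. If $s=1$, then Theorem~\ref{upper} gives regret $O(\sqrt{nT\log^3q})$. The probability of victory may be any monotone function of the two skills, and this function may change with every game.

Suppose instead that teams have $s\ge2$ attributes. A team with attributes $a$ that faces conditions $w$ performs at level $\ip{w,a}$. The predicted winner is the team that performs better, after a handicap. With $q=n^{1/s}$ levels per attribute, which gives as many labels as in ordinary gambling, the optimal regret is
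\[\sqrt{n^{2-1/s}\,T}.\]
Thus a second attribute raises the cost per team from polylogarithmic to $\sqrt n$.

\subsubsection{Line-ups and sparse halfspaces}

Take $s=1$ and $q\ge n$. A match involves $r$ players, and its predicted outcome is determined by a weighted sum of their skills. The optimal regret is $\sqrt{n^{r-1}T}$ for every $r$. Compared with learning each line-up separately, linear structure saves one factor of $n$ and no more.

This example has a statistical form. Let $\mathcal H_{n,r}$ be the class of affine halfspaces $x\mapsto\sign(\ip{\ell,x}-1)$ with $\ell\in\{0,\dots,n-1\}^n$. The examples $x$ are vectors with at most $r$ nonzero entries, each a rational number of $O(\log n)$ bits. An agnostic learner with accuracy $\gamma$ must output, with probability $3/4$, an efficiently computable predictor whose error is within $\gamma$ of the best in the class. The predictor may be randomized and need not be a halfspace.

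\begin{corollary}\label{pac}
The class $\mathcal H_{n,r}$ can be agnostically learned in polynomial time from $O(n^{r-1}\log^3n/\gamma^2)$ samples. Assuming $\PC_r$, there is no $\eta>0$ for which a polynomial-time learner succeeds for all $\gamma$ with $O(n^{r-1-\eta}/\gamma^2)$ samples.
\end{corollary}

Without a bound on running time, $O(n/\gamma^2)$ samples suffice.

\subsubsection{Unordered labels}

Our reduction also applies to arbitrary payoffs, where it gives the lower bound
\[n^{-\epsilon}\sqrt{\min\{nk,n^2\}^{r/2}\,T}.\]
For even $r$ this is matched by the better of two known strategies. One treats each tuple separately. The other merges $r/2$ items into one, as in \cite{christiano}, and applies the pairwise bound of \cite{aclr}.

\subsection{Motivation}

A monotone sign function on a grid of side $q$ is simple except near its boundary, which contains an $O(1/q)$ fraction of the grid. On the boundary it can be arbitrary. The factor $1/q$ in $D$ reflects this. An ordering saves one factor of $q$ for the whole payoff, however many coordinates the payoff has. For pairwise gambling, this happens to be the entire cost of the labels.

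For general monotone payoffs we can write a random hypergraph directly onto the boundary. A threshold payoff has only $rs+1$ parameters and leaves no room for this. However, a signed \emph{sum} of many thresholds is rough at every scale, which is the phenomenon behind lower bounds in geometric discrepancy. In particular such a sum contains white noise with an $\Omega(1/q)$ share of its variance. We hide the hypergraph in that noise.

\subsection{The hardness assumption}\label{assumption}

In the \emph{null} model, each $r$-subset of $N$ vertices is a hyperedge independently with probability $1/2$. In the \emph{planted} model, we also choose $\kappa$ vertices uniformly at random and add all the hyperedges among them.

\begin{conjecture}[$\PC_r$; see \cite{lz}]
Let $N=N(n)=n^{\Theta(1)}$, and let $\kappa\le N^{1/2-\delta}$ for a constant $\delta>0$. For every randomized polynomial-time test between the two models, the sum of the two error probabilities has $\liminf$ at least $1/2$.
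\end{conjecture}

The case $r=2$ is the usual planted clique conjecture.

\subsection{Related work}

Hazan, Kale and Shalev-Shwartz \cite{hks} solved online gambling up to logarithmic factors using the von Neumann entropy. Christiano \cite{christiano} introduced local prediction and obtained regret $O(\sqrt{nk^3T})$ using the log determinant; see also \cite{mht}. The closest work to ours is that of Awasthi, Charikar, Lai and Risteski \cite{aclr}. They improved this bound to $O(\sqrt{nkT})$ and showed, under planted clique, that the exponent of $k$ cannot be lowered. We borrow their idea that a label selects one vertex from a group. Their result concerns $r=2$ and unrestricted payoffs. It transfers to monotone payoffs on an antichain of labels, but not to thresholds or to a single attribute.

Daniely, Linial and Shalev-Shwartz \cite{dls} studied halfspaces over $3$-sparse vectors with entries in $\{0,\pm1\}$. They derived lower bounds approaching $n^{3/2}$ from the hardness of refuting random 3SAT. They also gave an algorithm with about $n^2/\gamma^2$ samples, which fixes one coordinate and reduces to gambling, and we use the same device. Reductions from random Boolean constraints of arity $r$ stop at $n^{r/2}$, where efficient refutation becomes possible; see Barak and Moitra \cite{bm}. To our knowledge Corollary~\ref{pac} is the first lower bound for $r$-sparse halfspaces beyond that point. Unlike \cite{dls}, it uses entries of logarithmic precision and polynomially small $\gamma$.

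Hypergraph planted clique is a standard source of hardness for tensor problems \cite{zx,bb,lz}, and it was recently applied to tracking in online optimization \cite{abh}. The conversion of bits to Gaussians, the cloning of Gaussians, and their rotation by contractions come from the literature on average-case reductions \cite{mw,bbh,bb}. Lemma~\ref{threshold} is a version of the halfspace discrepancy bound of Alexander \cite{alexander}, proved by Beck's Fourier method \cite{bc}. Our contribution to the lower bound is to connect these tools in a way that loses nothing in the exponent.

Our regularizer is known in physics as the entropy of a bosonic Gaussian state \cite{holevo}. It combines the von Neumann entropy with the log determinant, a direction suggested in \cite{christiano}. The count of boundary cells in Lemma~\ref{features} is standard; see for example \cite{hy}.

\section{Our lower bound}

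Throughout this section we assume $\PC_r$, take $n$ large, and assume without loss of generality that $\epsilon<1/2$. Real arithmetic is carried out to polynomially many bits, which changes the discrete outputs of our reductions with probability $o(1)$.

\subsection{From regret to tests}

\begin{lemma}\label{test}
Let $N,\kappa$ be as in $\PC_r$. Suppose that a randomized polynomial-time map turns a hypergraph into $T$ rounds which, up to total variation distance $o(1)$, satisfy the following.
\begin{itemize}
\item In the null model, each entry of $c_t$ has mean zero given everything shown to the learner before its $t$-th prediction.
\item In the planted model, $\OPT\ge V$.
\end{itemize}
If $V/\sqrt T\to\infty$, then every efficient strategy has regret at least $V/2$ for all large $n$.
\end{lemma}

\begin{proof}
Run the strategy $T^2$ times on the same rounds with independent coins. Answer ``planted'' if the average total payoff is at least $V/4$. In the null model this average is a sum of $T$ martingale differences bounded by $1$, so the test errs with probability at most $16T/V^2+o(1)=o(1)$. In the planted model, suppose the regret is below $V/2$. Given the rounds, the average then has mean at least $V/2$ and variance at most $1$, so again the test errs with probability $o(1)$. By $\PC_r$ this can happen for only finitely many $n$.
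\end{proof}

In both reductions below, the vertices are divided into $r$ \emph{positions}, and each position into $g$ \emph{groups} of equal size. The clique size is $\kappa=rg$. Call a group \emph{good} if it contains exactly one clique vertex. Both $g$ and the group size will tend to infinity. Hence one group is good with probability $e^{-1}+o(1)$, and two are both good with probability $e^{-2}+o(1)$. By Chebyshev's inequality,
\begin{equation}\label{good}
\text{with probability $1-o(1)$, every position has at least $g/3$ good groups.}
\end{equation}

\subsection{A first reduction}

The exponent $r-1$ can be seen in a simple special case, which also needs far fewer rounds than Theorem~\ref{lower}. Write $|a|$ for the sum of the coordinates of $a$.

\begin{proposition}\label{warmup}
Let $s=1$, $q=n$ and $T=n^{r+1}$. Every efficient strategy has regret at least $n^{r-\epsilon}=n^{-\epsilon}\sqrt{n^{r-1}T}$ on monotone payoffs.
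\end{proposition}

\begin{proof}
Let $\delta=\epsilon/(2r)$ and $g=\lfloor n^{1-\delta}\rfloor$, and use groups of size $n$. Then $N=rgn$ and $\kappa\le N^{1/2-\delta/5}$. Each group is an item, and its vertices are the labels. For a tuple $e$ with one item in each position and $a\in\Lab^r$, let $X_e(a)=1$ if the selected vertices form a hyperedge, and $-1$ otherwise.

For each such $e$ and each $\theta\in\{0,\dots,r(n-1)\}$, play one round with a fresh uniform sign $\sigma$ and the payoff
\[c(a)=\begin{cases}X_e(a)&\text{if }|a|=\theta,\\ \sigma\,\sign(|a|-\theta)&\text{otherwise.}\end{cases}\]
This is monotone, because increasing a coordinate strictly increases $|a|$. There are at most $rng^r\le T$ such rounds, and we pad with zero payoffs.

Each hyperedge is used in only one round, so the null condition of Lemma~\ref{test} holds. In the planted model, label each good group by its clique vertex and all other items by $0$. Given the clique, the payoffs of this labeling in the unpadded rounds are independent, and each is either a uniform sign or identically $1$. By \eqref{good}, at least $(g/3)^r$ of them are identically $1$. Since $\sqrt T=o(g^r)$, Lemma~\ref{test} applies with $V=(g/4)^r\ge2n^{r-\epsilon}$.
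\end{proof}

\subsection{Spread families of payoffs}

The general reduction uses only one property of the payoffs. Below, inner products and norms of functions are taken with respect to counting measure.

\begin{definition}
Let $\Lab_0\subseteq\Lab$. An efficiently samplable distribution on payoffs $c$ is \emph{$\tau$-spread on $\Lab_0$} if $\E\ip{c,f}^2\ge\tau^2\|f\|^2$ for every real function $f$ supported on $\Lab_0^r$.
\end{definition}

\begin{theorem}\label{general}
Suppose a distribution is $\tau$-spread on a set of $k_0$ labels, where $2\le k_0\le n$ and $\tau^2=\Omega(1/k_0)$. Let $T=n^C$ for an integer $C\ge6r+6$. On payoffs $\pm c$ with $c$ in the support of the distribution, every efficient strategy has regret at least
\[n^{-\epsilon}\,\tau\sqrt{(nk_0)^{r/2}\,T}.\]
\end{theorem}

We prove this in Section~\ref{simulation}. A table of independent uniform signs is $1$-spread, which gives the bound stated above for unordered labels. For ordered labels we use the next two lemmas.

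\begin{lemma}\label{threshold}
For $2\le q_0\le q$, some distribution on threshold payoffs is $\Omega(q_0^{-1/2})$-spread on $\{0,\dots,q_0-1\}^s$. Its parameters have $O(\log q_0)$ bits, and $\ip{w,a}\ne\theta$ for all integer vectors $a$.
\end{lemma}

\begin{proof}
Let $m=rs$. Choose $w$ uniformly from $[1,2]^m$ and $\theta$ uniformly from $I=[-1,2mq_0-1]$, and set $c(a)=\sign(\ip{w,a}-\theta)$. Given $f$ supported on $\{0,\dots,q_0-1\}^m$, write $S_w(\theta)=\ip{c,f}$. For almost every $\theta\in\R$,
\[\chi_w(\theta):=\frac{S_w(\theta)-S_w(\theta+\tfrac14)}2=\sum_a f(a)\,\mathbf 1\big[\theta<\ip{w,a}<\theta+\tfrac14\big].\]
Wherever $\chi_w(\theta)\neq0$, both $\theta$ and $\theta+\frac14$ lie in $I$. Therefore $\int_\R\chi_w^2\le\int_I S_w^2$.

Let $\hat f(\xi)=\sum_af(a)e^{-2\pi i\ip{\xi,a}}$. By Plancherel's theorem in the variable $\theta$,
\[\int_\R\chi_w^2=\int_\R|\hat f(\lambda w)|^2\left(\frac{\sin(\pi\lambda/4)}{\pi\lambda}\right)^2d\lambda\ \ge\ \frac1{4\pi^2}\int_1^2|\hat f(\lambda w)|^2\,d\lambda.\]
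For $\lambda\in[1,2]$, the point $\lambda w$ is uniform on a cube of side $\lambda$. This cube contains a unit cube, over which $|\hat f|^2$ integrates to $\|f\|^2$ by periodicity and Parseval's identity. Thus $\E_w|\hat f(\lambda w)|^2\ge2^{-m}\|f\|^2$, and
\[\E\ip{c,f}^2\ \ge\ \frac{2^{-m}}{8\pi^2mq_0}\,\|f\|^2.\]

Finally, round the entries of $w$ to multiples of $\rho$, and round $\theta$ to an odd multiple of $\rho/2$. For $a$ in the grid, this moves $\ip{w,a}-\theta$ by at most $mq_0\rho$, so it changes $c(a)$ with probability at most $\rho$. The restriction of the matrix $\E\,cc^\top$ to the grid therefore changes by at most $4\rho q_0^m$ in operator norm. Taking $\rho$ to be a small rational constant times $q_0^{-m-1}$ preserves half of the bound.
\end{proof}

\begin{lemma}\label{layers}
If $k\ge n$, some distribution on monotone payoffs is $\tau$-spread on a set of $n$ labels, with $\tau^2=\Omega(\min\{1,k/(qn)\})$.
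\end{lemma}

\begin{proof}
Let $\Lambda=\lceil2sqn/k\rceil$. The coordinate sum of a label takes at most $sq$ values. Divide these into windows of $\Lambda$ consecutive integers. There is either one window or at most $2sq/\Lambda\le k/n$ of them, so some window contains the sums of $n$ labels. Let $\Lab_0$ consist of these labels.

For $a\in\Lab_0^r$, the sum $|a|$ lies in a fixed set of $r\Lambda$ integers. Choose $\theta$ uniformly from this set. Put $c(a)=\sign(|a|-\theta)$ when $|a|\ne\theta$, and use independent uniform signs when $|a|=\theta$. Then $c$ is monotone, and
\[\E\ip{c,f}^2\ \ge\ \E_\theta\sum_{|a|=\theta}f(a)^2=\frac{\|f\|^2}{r\Lambda}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We apply Theorem~\ref{general}, absorbing constants by decreasing $\epsilon$. If $k\le n$, then Lemma~\ref{threshold} with $q_0=q$ gives $\tau^2(nk_0)^{r/2}=\Omega((nk)^{r/2}/q)$. If $k>n$, then Lemma~\ref{layers} gives $\tau^2(nk_0)^{r/2}=\Omega(\min\{n^r,n^{r-1}k/q\})$. If $k>n$ and $s=1$, we can instead use Lemma~\ref{threshold} with $q_0=n$, which gives $\Omega(n^{r-1})$. In each case $\tau^2=\Omega(1/k_0)$ and the bound is $\Omega(D)$.
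\end{proof}

\subsection{Simulating the rounds}\label{simulation}

We need the following standard fact, which is proved in the appendix.

\begin{lemma}\label{bit}
Let $\mu=1/\log n$. There is an efficient randomized map from bits to reals that sends a uniform bit to $\Nor(0,1)$, and sends the bit $1$ to within total variation distance $n^{-\omega(1)}$ of $\Nor(\mu,1)$.
\end{lemma}

\begin{lemma}\label{rounds}
Under the hypotheses of Theorem~\ref{general}, let $\alpha=n^{-\epsilon/2}\tau(nk_0)^{r/4}/\sqrt T$. For some $N,\kappa$ as in $\PC_r$, an efficient randomized map turns a hypergraph into $2T$ triples $(e_t,c_t,\sigma_t)$, with $c_t$ in the support of the distribution and $\sigma_t=\pm1$. Up to total variation distance $o(1)$, the following hold.
\begin{itemize}
\item In the null model, the $\sigma_t$ are independent uniform signs, independent of all the pairs $(e_t,c_t)$.
\item In the planted model, the triples are i.i.d.\ from a randomly chosen distribution under which some labeling $\ell$ has $\E[\sigma\,c(\ell(e))]\ge\alpha$.
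\end{itemize}
\end{lemma}

\begin{proof}
Set
\[K=\lfloor k_0/2\rfloor,\qquad \delta=\epsilon/(2r),\qquad g=\lfloor n^{-\delta}\sqrt{nK}\rfloor,\]
and let $B$ be the largest power of two with $rgB\le n$. Each group of vertices is a copy of $[B]\times[K]$. Thus $N=rgBK\in[nK/2,nK]$ and $\kappa=rg\le N^{1/2-\delta/3}$. Each group supplies $B$ items, one for each element of $[B]$. Let $E$ be the set of $(gB)^r$ tuples with one item in each position.

\medskip
\emph{Step 1: a Gaussian table for each tuple.}
Apply Lemma~\ref{bit} to the hyperedge indicators of all vertex tuples with one vertex in each position. In the null model the result is a standard Gaussian tensor. In the planted model, conditional on the clique and up to distance $o(1)$, it is a standard Gaussian tensor plus $\mu\,x_1\otimes\dots\otimes x_r$. Here $x_p$ is the indicator vector of the clique in position $p$.

Let $W$ be a $B\times B$ Hadamard matrix. Apply the orthogonal matrix $I_g\otimes B^{-1/2}W\otimes I_K$ in each mode, and cut the result into blocks indexed by $e=(i_1,\dots,i_r)\in E$. The blocks $Y_e\in(\R^K)^{\otimes r}$ are independent, and
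\[Y_e\sim\Nor(\mu\,u_{i_1}\otimes\dots\otimes u_{i_r},\ I).\]
In the null model every $u_i$ is zero. In the planted model $u_i\in\R^K$ is a block of a rotated $x_p$, so $\|u_i\|\le\sqrt n$. Suppose $i$ is item $b$ of a good group whose clique vertex is $(b^*,a^*)$. Then
\begin{equation}\label{spike}
u_i=B^{-1/2}\,W_{bb^*}\,\mathbf e_{a^*},
\end{equation}
where $\mathbf e_a$ denotes a standard basis vector.

\medskip
\emph{Step 2: from tables to payoffs.}
Sample $M=n^{2r+3}$ payoffs $c^1,\dots,c^M$ from the spread distribution. Let $F$ be the $M\times k_0^r$ matrix of their values on $\Lab_0^r$. The expected squared Frobenius distance of $F^\top F/M$ from its mean is at most $k_0^{2r}/M\le n^{-3}=o(\tau^4)$. So with probability $1-o(1)$,
\[F^\top F\succeq\tfrac12\tau^2M\,I.\]
We condition on such an $F$.

Give $2K$ of the labels in $\Lab_0$ the names $(\pm1,a)$ for $a\in[K]$. Define an isometry $J:\R^K\to\R^{\Lab_0}$ by $J\mathbf e_a=(\mathbf e_{(1,a)}-\mathbf e_{(-1,a)})/\sqrt2$. The matrix
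\[P=\tau\sqrt{M/2}\;F(F^\top F)^{-1}J^{\otimes r}\]
has operator norm at most $1$. Using fresh standard Gaussian vectors $\xi_e$, put
\[Z_e=PY_e+(I-PP^\top)^{1/2}\xi_e.\]
The vectors $Z_e\in\R^M$ are independent Gaussians with identity covariance. Their means $m_e$ satisfy $\|m_e\|\le n^{r/2}$. Since $F^\top P=\tau\sqrt{M/2}\,J^{\otimes r}$, every labeling $\ell$ with values in $\Lab_0$ satisfies
\begin{equation}\label{identity}
\sum_{j=1}^M m_{e,j}\,c^j(\ell(e))=\mu\tau\sqrt{M/2}\;\prod_{p=1}^r(Ju_{i_p})(\ell(i_p)).
\end{equation}

In the planted model, give the item in \eqref{spike} the label $(W_{bb^*},a^*)$. Its factor in \eqref{identity} is $(2B)^{-1/2}$. Give all other items the labels $(\pm1,1)$ with independent uniform signs, so that their factors have mean zero. By \eqref{good}, some choice of these signs gives a labeling $\ell$ with
\begin{equation}\label{mean}
\E_{e,j}\big[m_{e,j}\,c^j(\ell(e))\big]\ \ge\ \bar m:=\frac{\mu\tau}{3^r\,\sqrt{2M}\,(2B)^{r/2}},
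\end{equation}
where $e\in E$ and $j\in[M]$ are uniform. This labeling depends only on the clique and on $F$.

\medskip
\emph{Step 3: from Gaussians to signs.}
Let $Q=|E|M\le n^{3r+3}$ and $R=\lceil4T/Q\rceil\ge n^{3r+3}$. To each $Z_{e,j}$ append $R-1$ fresh standard Gaussians, and apply an orthogonal matrix whose first column has all entries equal to $R^{-1/2}$. This produces $R$ independent copies of $\Nor(m_{e,j}/\sqrt R,1)$.

In each of $2T$ rounds, choose $(e,j)$ uniformly. Output $e$, $c^j$, and the sign of the next unused copy belonging to $(e,j)$. Each pair is chosen $2T/Q\ge n$ times in expectation. By the Chernoff bound and a union bound, the probability that any pair runs out of copies is $o(1)$. Up to this error, the triples are i.i.d.\ given $F$ and the clique. In the null model all means are zero, which proves the first claim.

The sign of $\Nor(x,1)$ has mean within $|x|^3$ of $\sqrt{2/\pi}\,x$. So in the planted model, \eqref{mean} gives
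\[\E[\sigma\,c(\ell(e))]\ \ge\ \frac1{\sqrt R}\left(\sqrt{2/\pi}\;\bar m-\frac{n^{3r/2}}R\right).\]
We have $\bar m=\Omega(\mu\,n^{-3r/2-2})$ and $n^{3r/2}/R\le n^{-3r/2-3}$, so the second term is negligible. The right side is therefore
\[\Omega\big(\bar m\sqrt{Q/T}\big)=\Omega\big(\mu\tau g^{r/2}/\sqrt T\big)=\Omega\big(\mu\,n^{-\epsilon/4}\,\tau(nk_0)^{r/4}/\sqrt T\big),\]
which exceeds $\alpha$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Play the first $T$ triples of Lemma~\ref{rounds}, with payoffs $\sigma_tc_t$. Since $\tau^2=\Omega(1/k_0)$ and $r\ge2$, we have $\alpha^2T=\Omega(n^{1-\epsilon})\to\infty$. In the planted model, Chebyshev's inequality gives $\OPT\ge\alpha T/2$ with probability $1-o(1)$. In the null model the payoff has conditional mean zero, even if $c_t$ is shown in advance. By Lemma~\ref{test} the regret is at least $\alpha T/4$, which exceeds the stated bound.
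\end{proof}

Each item appears in only one position. We may therefore reverse the order of the labels in any chosen positions. In particular, the positive weights of Lemma~\ref{threshold} can be made negative for the players on one side of a match.

\begin{proof}[Proof of Corollary~\ref{pac}]
The upper bound follows from Theorem~\ref{upper} with $s=1$ and $q=n$, by the standard conversion from online to statistical learning \cite{ccg}.

For the lower bound, use Lemmas~\ref{threshold} and~\ref{rounds} with $s=1$, $q_0=n$ and $\epsilon<\eta$. Then $\alpha^2T=\Omega(n^{r-1-\epsilon})$. Turn a triple $(e,c,\sigma)$, where $c$ has parameters $w,\theta$, into an example $x$ that equals $w/\theta$ on the coordinates in $e$ and is zero elsewhere. Give it the label $y=\sigma\sign(\theta)$. Then $y\sign(\ip{\ell,x}-1)=\sigma c(\ell(e))$.

Run the supposed learner with $\gamma=\alpha/4$. It needs $O(n^{r-1-\eta}/\alpha^2)\le T$ examples. Answer ``planted'' if its predictor has average correlation at least $\alpha/4$ with the labels of the last $T$ examples. In the null model this happens with probability $o(1)$. In the planted model the predictor has true correlation at least $\alpha/2$ with probability at least $3/4-o(1)$, and it then passes with probability $1-o(1)$. The two errors sum to at most $1/4+o(1)$, contradicting $\PC_r$.
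\end{proof}

\section{Our algorithm}

We first represent monotone functions by short feature vectors. We then give a pairwise algorithm whose regret depends on the length of these vectors, and finally extend it to general $r$.

\subsection{Features for monotone functions}

\begin{lemma}\label{features}
Fix $m\ge1$. There is an explicit map $\phi$ from $\{0,\dots,q-1\}^m$ to vectors of norm $\Gamma=O(q^{(m-1)/2}\log q)$ with the following property. Every monotone function with values in $[-1,1]$ has the form $a\mapsto\ip{\phi(a),v}$ for some $\|v\|\le1$.
\end{lemma}

\begin{proof}
By repeating the top level we may assume that $q$ is a power of two. A monotone function $f$ is the average of the monotone sign functions $\sign(f-\theta)$ over $\theta\in[-1,1]$, so it suffices to treat sign functions.

For $0\le j\le\log_2q$, divide the grid into $2^{jm}$ dyadic cubes of level $j$. Suppose that $f$ is nondecreasing in every coordinate; the other cases are reflections of this one. The cubes of level $j$ lie on at most $m2^{j(m-1)}$ diagonals in the direction $(1,\dots,1)$. Along a diagonal, every point of one cube lies below every point of the next, so $f$ is nonconstant on at most one cube of the diagonal.

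Partition the grid into maximal dyadic cubes on which $f$ is constant. A part of level $j\ge1$ is one of the $2^m$ children of a nonconstant cube. Hence there are at most $N_j=2m2^{j(m-1)}$ parts of level $j$, and this also holds for $j=0$.

Let $\Gamma=\sum_j\sqrt{N_j}$. Give $\phi(a)$ one coordinate for each dyadic cube. For a cube of level $j$, this coordinate is $\Gamma^{1/2}N_j^{1/4}$ if the cube contains $a$, and zero otherwise. Then $\|\phi(a)\|=\Gamma$. Let $v$ equal $\pm\Gamma^{-1/2}N_j^{-1/4}$ on each part of level $j$, with the sign of $f$, and let it vanish on all other cubes. Then $f(a)=\ip{\phi(a),v}$ and $\|v\|^2\le\sum_j\sqrt{N_j}/\Gamma=1$.
\end{proof}

\subsection{The regularizer}

We use follow-the-regularized-leader, which maximizes a multiple of the past payoff plus a regularizer $\reg$ over a convex set. Its standard guarantee is as follows; see \cite[Theorem 2]{christiano}. Suppose $0\le\reg\le\reg_{\max}$. Suppose also that whenever the payoffs of $A$ and $A'$ in some round differ by $\delta$,
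\begin{equation}\label{concave}
\reg(\lambda A+(1-\lambda)A')\ge\lambda\reg(A)+(1-\lambda)\reg(A')+\beta\lambda(1-\lambda)\delta^2\qquad(0\le\lambda\le1).
\end{equation}
Then a suitable learning rate gives regret $O(\sqrt{\reg_{\max}T/\beta})$.

Our regularizer is built from the increasing concave function
\[\psi(x)=(1+x)\log(1+x)-x\log x,\]
which behaves like entropy for small $x$ and like $\log x$ for large $x$. We need the following property, proved in the appendix.

\begin{lemma}\label{hessian}
For $\Sigma\succ0$ and symmetric matrices $H$ and $\Delta\ne0$,
\[-\frac{d^2}{dt^2}\tr\psi(\Sigma+tH)\Big|_{t=0}\ \ge\ \frac{(\tr\Delta H)^2}{\tr(\Delta\Sigma\Delta\Sigma)+\tr(\Delta^2\Sigma)}.\]
\end{lemma}

\begin{lemma}\label{pairwise}
Consider $2$-local prediction with $n$ items and $k$ labels, and let $\phi$ be a known feature map with $\|\phi(a)\|\le\Gamma$. Suppose that every row and every column of every payoff has the form $\ip{\phi(\cdot),v}$ with $\|v\|\le1$. Then an efficient strategy has regret
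\[O\Big(\Gamma\sqrt{nT\log(2+k/\Gamma^2)}\Big).\]
\end{lemma}

\begin{proof}
Make separate copies of each item for the first and second arguments, which can only increase $\OPT$. Let $\Phi$ be the matrix with rows $\phi(a)$. By restricting to the span of these vectors, we may assume that $\Phi$ has independent columns, and hence at most $k$ of them.

Our convex set consists of positive semidefinite matrices $A$ indexed by pairs of an item and a label. For each $i\ne j$, we require the principal submatrix on $i,j$ to equal $\E[(\mathbf e_a\oplus\mathbf e_b)(\mathbf e_a\oplus\mathbf e_b)^\top]$ for some distribution on $(a,b)$. These are linear constraints, and every labeling gives a feasible point. On the pair $(i,j)$, the learner plays this distribution. Define
\[\Sigma(A)=(I\otimes\Phi)^\top A\,(I\otimes\Phi),\qquad \reg(A)=\tr\psi(\Sigma(A)).\]
Each step is a concave maximization under semidefinite constraints, which can be solved to any inverse polynomial accuracy in polynomial time.

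The matrix $\Sigma(A)$ has order at most $2nk$ and trace at most $2n\Gamma^2$. Since $\psi(x)\le x\log(e+e/x)$, concavity gives
\[0\le\reg\le2nk\,\psi(\Gamma^2/k)\le2n\Gamma^2\log(e+ek/\Gamma^2).\]

Now consider a payoff $c$ on the pair $(i,j)$. Write its columns as $\Phi v_b$ and its rows as $\Phi v'_a$, with $\|v_b\|,\|v'_a\|\le1$. Let $G=\Phi^+c\,(\Phi^+)^\top$, where $\Phi^+$ is the pseudoinverse. The projection $\Phi\Phi^+$ fixes the rows and columns of $c$, so
\[G\phi(b)=v_b,\qquad G^\top\phi(a)=v'_a,\qquad \phi(a)^\top G\phi(b)=c(a,b).\]
Let $\Delta$ have $G$ in block $(i,j)$, $G^\top$ in block $(j,i)$, and zeros elsewhere. The payoff of $A$ is $\frac12\tr(\Delta\Sigma(A))$.

The principal submatrix of $\Sigma=\Sigma(A)$ on $i,j$ is $\E[zz^\top]$, where $z=\phi(a)\oplus\phi(b)$. If $(a',b')$ is an independent copy of $(a,b)$, then
\begin{align*}
\tr(\Delta^2\Sigma)&=\E\big[\|v_b\|^2+\|v'_a\|^2\big]\le2,\\
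\tr(\Delta\Sigma\Delta\Sigma)&=\E\big[(c(a,b')+c(a',b))^2\big]\le4.
\end{align*}
These bounds hold at every feasible point. Apply Lemma~\ref{hessian} along the segment from $A'$ to $A$, with $H=\Sigma(A)-\Sigma(A')$, so that $|\tr\Delta H|=2\delta$. The second derivative of $\reg$ is at most $-4\delta^2/6$, which gives \eqref{concave} with $\beta=1/3$. If $\Sigma$ is singular, apply the argument to $\Sigma+\rho I$ and let $\rho\to0$.
\end{proof}

\subsection{General local prediction}

\begin{proof}[Proof of Theorem~\ref{upper}]
Fix an integer $1\le h\le r/2$. Call the first $r-2h$ items of a tuple its \emph{context}. Regard the other items as a pair of elements of $\U^h$, with labels in $\Lab^h$.

For each context and each of its $k^{r-2h}$ labelings, run a copy of the strategy of Lemma~\ref{pairwise} on the rounds with that context. The rows and columns of its payoffs are monotone functions of $hs$ coordinates. By Lemma~\ref{features} we may take $\Gamma^2=O((k^h/q)\log^2q)$. Combine the copies for a given context by exponential weights, using the doubling trick throughout \cite{cl}. A context that occurs $T'$ times then contributes regret
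\[O\Big(\sqrt{n^h(k^h/q)\,T'\log^3q}\Big).\]
There are $n^{r-2h}$ contexts. By the Cauchy--Schwarz inequality, the total regret is
\[O\Big(\sqrt{n^{r-h}(k^h/q)\,T\log^3q}\Big).\]

If $k\le n$, take $h=\lfloor r/2\rfloor$. Then $n^{r-h}k^h/q$ equals $D$ for even $r$ and $D\sqrt{n/k}$ for odd $r$. If $n\le k\le nq$, take $h=1$. If $k\ge nq$, run exponential weights separately on each tuple.
\end{proof}

\section{Conclusion}

\subsection{Further work}

\subsubsection{Odd $r$ with $k<n$}

In this range our bounds on $D$ differ by a factor $\sqrt{n/k}$, because our algorithm treats the unpaired item as a context. The analogy with refutation of odd-arity constraints \cite{bm} suggests that the lower bound is correct, but we have not proved this.

\subsubsection{Thresholds with $s\ge2$ and $k>n$}

Here Theorem~\ref{lower} uses general monotone payoffs. For thresholds, Lemma~\ref{threshold} with $q_0=\lfloor n^{1/s}\rfloor$ gives the lower bound $n^{-\epsilon}\sqrt{n^{r-1/s}T}$ at every higher precision. We do not know whether an efficient strategy attains this when $q$ is much larger than $n^{1/s}$.

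\subsubsection{Short horizons}

Theorem~\ref{lower} concerns the coefficient of $\sqrt T$ at large polynomial horizons, and we have not optimized the exponent $C$. Proposition~\ref{warmup} shows that in one case $n^{r+1}$ rounds suffice. The regret at shorter horizons remains to be determined, as does the sample complexity in Corollary~\ref{pac} for constant $\gamma$.

\subsection{Discussion}

Under the planted clique conjectures, we have found the optimal efficient regret for monotone local prediction whenever the arity is even or the labels are at least as numerous as the items. Online gambling turns out to be robust to any change in the monotone rule that turns two skills into an outcome. It is not robust to a second attribute or to a third weighted player, even when the rule is linear. In those settings a statistically optimal learner still needs only logarithmically many rounds per item, so the polynomial cost is entirely computational.

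\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{bit}]
All densities and expectations here are relative to $\Nor(0,1)$. The density of $\Nor(\mu,1)$ is $L(x)=e^{\mu x-\mu^2/2}$. Let $\zeta=\E(L-3/2)_+$. This is at most the probability that $\Nor(\mu,1)$ exceeds $\log(3/2)/\mu$, which is $e^{-\Omega(\log^2n)}$.

The function $L'=\min\{L,3/2\}+\zeta$ has mean $1$ and takes values in $[0,2]$. On input $1$ sample from the density $L'$, and on input $0$ sample from the density $2-L'$. Both can be done by rejection sampling. A uniform bit yields the density $1$. The bit $1$ yields a distribution at distance $\frac12\E|L-L'|\le\zeta$ from $\Nor(\mu,1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{hessian}]
Work in an eigenbasis of $\Sigma$, with eigenvalues $x_i$. The usual formula for the second derivative of a trace function gives
\[-\frac{d^2}{dt^2}\tr\psi(\Sigma+tH)\Big|_{t=0}=\sum_{i,j}H_{ij}^2\,\frac{\psi'(x_j)-\psi'(x_i)}{x_i-x_j},\]
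where the quotient is read as a limit if $x_i=x_j$. Since $\psi'(x)=\log(1+1/x)$,
\[\frac{\psi'(y)-\psi'(x)}{x-y}=\frac{\log(x(1+y))-\log(y(1+x))}{x(1+y)-y(1+x)}\ \ge\ \frac1{xy+(x+y)/2}.\]
The inequality holds because the logarithmic mean of two positive numbers is at most their arithmetic mean. Moreover,
\[\sum_{i,j}\Delta_{ij}^2\left(x_ix_j+\frac{x_i+x_j}2\right)=\tr(\Delta\Sigma\Delta\Sigma)+\tr(\Delta^2\Sigma).\]
The lemma follows by applying the Cauchy--Schwarz inequality to $\tr\Delta H=\sum_{i,j}\Delta_{ij}H_{ij}$.
\end{proof}

\end{document}
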